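## OPTIMALITY CONDITIONS AND DUALITY MODELS FOR NONCONVEX GENERALIZED FRACTIONAL VARIATIONAL PROBLEMS

Claude

*Autonomous unpublished manuscript*

Necessary and sufficient conditions for global optimality, and two dual problems, are obtained for minmax fractional variational problems with continuous data, pointwise inequality constraints, and finite optimal value. The first dual uses constant weights and a costate of bounded variation. It is exact and solvable under a Slater-type condition, provided that the data become convex after averaging over the velocity alone. For convex constraints, with bounded velocities or superlinear costs, this proviso is also necessary if the conclusion is to survive changes of the interval, the end values, and additive constants. The second dual uses one infinitely differentiable function and needs no convexity. It is exact and solvable without any constraint qualification for arcs whose derivative has bounded variation, and for piecewise smooth arcs when strictly feasible arcs are dense. For piecewise smooth arcs without a qualification, no multiplier rule given by a Borel relation characterizes optimality, even for scalar linear problems with smooth coefficients. Two examples show that the piecewise smooth multipliers asserted in an earlier treatment of the convex case need not exist.

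2020 Mathematics Subject Classification: 49K35, 49N15, 90C32, 03E15.

**1. Introduction.** Our subject is global optimality and duality for the problem

(P)

$$\text{Minimize }\ \varphi(x)=\max_{1\le i\le k}\frac{\int_a^bF_i(t,x(t),\dot x(t))\,dt}{\int_a^bG_i(t,x(t),\dot x(t))\,dt}\tag{1.1}$$

subject to

$$x(a)=x^a,\qquad x(b)=x^b,\tag{1.2}$$

$$H_j(t,x(t),\dot x(t))\le0,\qquad t\in[a,b],\quad 1\le j\le m,\tag{1.3}$$

and $x\in\mathrm{PWS}^n[a,b]$, the space of continuous, piecewise $C^1$ maps from $[a,b]$ to $\mathbb R^n$. The functions $F_i,G_i,H_j$ are continuous on $[a,b]\times\mathbb R^n\times\mathbb R^n$. We assume that the feasible set $\mathbb F$ is nonempty and that the denominators are positive on it.

Zalmai [18] studied the case

$$F_i=f_i+\|A_i(t)x\|,\qquad G_i=g_i-\|B_i(t)x\|,\qquad H_j=h_j+\|C_j(t)x\|,\tag{1.4}$$

with $C^1$ functions $f_i,g_i,h_j$, continuous matrices, and arbitrary norms. He assumed that $f_i,-g_i,h_j$ are convex in $(x,\dot x)$, that the numerators are nonnegative, and that Slater's condition holds. His main result [18, Theorem 3.2] asserts an Euler–Lagrange equation with piecewise smooth multipliers, and his strong duality theorems rest on it.

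That assertion is too strong, as Examples 7.2 and 7.3 show. The appropriate costates for convex problems have bounded variation, as has been known since Rockafellar [14]; see Pennanen and Perkkiö [12] and, for mixed constraints, Becerril and Hermosilla [5]. For smooth nonconvex problems with nonregular mixed constraints, Dmitruk and Osmolovskii [8] and Becerril and Cortez [4] give first-order conditions, which are necessary but not sufficient.

The principal global theory for nonconvex problems is Vinter's duality with smooth Hamilton–Jacobi subsolutions [17]. It assumes compactness and convexity in the velocity, and its supremum need not be attained. Without convexity in the velocity it yields a relaxed value, which may be smaller than the true one. Augier, Korda, and Rios-Zertuche [2, 3] give conditions excluding this gap and examples of it.

We prove four results.

(i) The convexity and sign assumptions of [18] are replaced by one weaker requirement: at the optimal level, the data become convex after averaging over the velocity. Differentiability is dropped. Slater's condition is retained, with a closure property that is automatic for convex constraints. Optimality is then characterized by weights and a costate of bounded variation, and strong duality holds even if the finite infimum of (P) is not attained (Theorems 3.2, 3.3, and 4.2). In contrast to [5, 12, 14], both the objective and the constraints may be nonconvex.

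(ii) For convex constraints, with bounded velocities or superlinear costs, this requirement is necessary if such multipliers are to exist for all subintervals, strictly feasible end values, and additive constants (Theorem 4.3).

(iii) With a nonlinear multiplier, convexity can be dropped altogether. A single $C^\infty$ function certifies optimality and solves an exact dual problem (Theorem 5.2). For (P) this requires density of the strictly feasible arcs, which follows from the assumptions that [18] places on the constraints alone. For arcs whose derivative has bounded variation, no qualification is required. In contrast to [17], the value obtained is the unrelaxed one, it is attained in the dual, and no compactness is assumed.

(iv) For piecewise smooth arcs, no multiplier rule given by a Borel relation characterizes optimality without a qualification, even for scalar linear problems (Theorem 6.1).

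Several of our tools are borrowed. The parametric reduction is Dinkelbach's [7], and the approximation by rapid switching is classical; see [9]. The requirement in (i) is a vector form of Arrow's concavity condition [1]. The interchange of supremum and integral in Section 3 follows Rockafellar [13]. Section 5 combines the description of reachable sets by smooth functions [16], the use of variation as an auxiliary variable [6], and the perturbation and smoothing used for converse Lyapunov and barrier theorems [11, 15].

Section 2 contains the hypotheses and two approximation lemmas, and Section 3 the optimality conditions. The two duality models occupy Sections 4 and 5. Section 6 proves (iv), and Section 7 returns to the data (1.4). Single ratios, discrete max objectives, and ordinary integral objectives are covered by taking $k=1$, or $G_i=1/(b-a)$, or both.

**2. Preliminaries.** Vector inequalities, strict ones included, are componentwise. We write $\mathbf 1=(1,\dots,1)$ and $U=\{u\in\mathbb R^k:u\ge0,\ \sum u_i=1\}$.

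An *arc* is a primitive of a function $[a,b]\to\mathbb R^n$ that has finite one-sided limits everywhere. Its norm is $\|x\|_\infty+\|\dot x\|_\infty$, and $\dot x(t)$ denotes the right derivative (the left one at $b$). An arc is *feasible* if it satisfies (1.2) and (1.3). By continuity it suffices to check (1.3) almost everywhere.

A feasible arc is *strictly feasible* if (1.3) is strict for both one-sided derivatives at every $t$. The triples $(t,x(t),\dot x(t\pm))$ form a compact set, so strict feasibility is uniform in $t$. *Slater's condition* says that some piecewise smooth arc is strictly feasible.

Put

$$\Gamma(t)=\{(\xi,w):H(t,\xi,w)\le0\},\qquad \Gamma^\circ(t)=\{(\xi,w):H(t,\xi,w)<0\}.$$

For $\lambda\in\mathbb R$, let $L^\lambda=F-\lambda G$ and $I^\lambda(x)=\int_a^bL^\lambda(t,x,\dot x)\,dt\in\mathbb R^k$. Whenever the denominators are positive,

$$\varphi(x)<\lambda\iff I^\lambda(x)<0.\tag{2.1}$$

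Let $E^\lambda(t)$ be the set of $(\xi,w,r)\in\mathbb R^{2n+k}$ for which there are finitely many vectors $w^l$ and weights $\pi_l>0$, with $\sum\pi_l=1$, such that

$$(\xi,w^l)\in\Gamma^\circ(t),\qquad \sum_l\pi_lw^l=w,\qquad \sum_l\pi_lL^\lambda(t,\xi,w^l)<r.\tag{2.2}$$

The state $\xi$ is not averaged. The section of $E^\lambda(t)$ over each $\xi$ is convex. The graph of $E^\lambda$ is open in $[a,b]\times\mathbb R^{2n+k}$, because all the $w^l$ may be translated by a small vector.

The following hypotheses are assumed only where they are named.

- **(a$_\lambda$)** The set $E^\lambda(t)$ is convex for every $t$.
- **(b)** Slater's condition holds, and $\Gamma(t)$ is the closure of $\Gamma^\circ(t)$ for every $t$.
- **(c)** Every feasible arc is a limit in norm of strictly feasible arcs.

If the $H_j(t,\cdot,\cdot)$ are convex and Slater's condition holds, convex combinations with the strictly feasible arc give (b) and (c). If the $L^\lambda_i(t,\cdot,\cdot)$ are convex too, then $E^\lambda(t)=\{H<0,\ r>L^\lambda\}$ by Jensen's inequality. So the assumptions of [18] imply (b), (c), and (a$_\lambda$) for all $\lambda\ge0$, including the optimal value.

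Hypothesis (a$_\lambda$) is considerably weaker than convexity. Suppose that

$$L_i^\lambda=V_i(t,\xi)+W_i(t,w-M(t)\xi),$$

with $V_i$ convex in $\xi$ and $W_i$ an arbitrary continuous function. Suppose also that, for fixed $t$, each $H_j$ is either a convex function of $\xi$ or an arbitrary continuous function of $w-M(t)\xi$. Then $E^\lambda(t)$ is described by

$$\xi\in\Omega,\qquad (w-M(t)\xi,\ r-V(t,\xi))\in Z,$$

where $\Omega$ and $Z$ are convex and $Z$ is stable under increase of its last $k$ coordinates. Hence (a$_\lambda$) holds. This admits constraints such as $1\le|\dot x|\le2$.

Convexity in the state is not required either. For $L^\lambda=(2+\sin\xi)(1-w^2)^2$ and $H=w^2-1$, one finds $E^\lambda(t)=\mathbb R\times(-1,1)\times(0,\infty)$.

**LEMMA 2.1.** *Let $x\in C^1$ satisfy (1.2), let $r$ be continuous, and suppose that $(x(t),\dot x(t),r(t))\in E^\lambda(t)$ for all $t$. Then some $y\in\mathbb F$ satisfies $I^\lambda(y)<\int_a^br\,dt$.*

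**PROOF.** At a point $t_0$, take a representation (2.2) and put $d^l=w^l-\dot x(t_0)$. Then $\sum\pi_ld^l=0$, and

$$H(t,x(t),\dot x(t)+d^l)<0,\qquad \sum_l\pi_lL^\lambda(t,x(t),\dot x(t)+d^l)<r(t)\tag{2.3}$$

for $t$ near $t_0$. By compactness, $[a,b]$ splits into finitely many closed intervals $T$, on each of which (2.3) holds with one family $(\pi_l,d^l)$.

Divide each $T$ into $N$ equal cells. Let $\eta_N$ be the polygonal function that vanishes at the ends of each cell and has slopes $d^l$ on consecutive fractions $\pi_l$ of it. Then $\eta_N\to0$ uniformly, so $x+\eta_N\in\mathbb F$ for large $N$. By uniform continuity, the integral of $L^\lambda$ along $x+\eta_N$ over $T$ tends to $\int_T\sum\pi_lL^\lambda(t,x,\dot x+d^l)\,dt<\int_Tr\,dt$. $\square$

**LEMMA 2.2.** *Assume (c). If some feasible arc satisfies $I^\lambda<0$, then so does some feasible polygonal arc.*

**PROOF.** Since $I^\lambda$ is continuous in norm, we may take the arc to be strictly feasible. Its derivative is a uniform limit of step functions. Add to each of them the small constant vector that makes its integral $x^b-x^a$, and integrate from $x^a$. The resulting polygonal arcs converge in norm, so they eventually satisfy (1.3) and $I^\lambda<0$. $\square$

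**3. Optimality conditions.** A *costate* is a right-continuous function $p:[a,b]\to\mathbb R^n$ of bounded variation, together with an initial value $p(a-)$. Its differential is a measure on $[a,b]$, which we decompose as

$$dp=\dot p\,dt+\kappa\,d\sigma,$$

with $\sigma\ge0$ singular and $|\kappa|=1$. For $u\in U$, define

$$\begin{aligned}K(\lambda,u,p)={}&\int_a^b\sup_{(\xi,w)\in\Gamma(t)}\big[\dot p(t)\cdot\xi+p(t)\cdot w-u\cdot L^\lambda(t,\xi,w)\big]\,dt\\&+\int_{[a,b]}\ \sup_{(\xi,w)\in\Gamma(t)}\kappa(t)\cdot\xi\ d\sigma(t).\end{aligned}\tag{3.1}$$

The suprema are Borel functions, because their truncations to $|(\xi,w)|\le N$ are upper semicontinuous in $t$ and the coefficients. Any feasible arc gives them integrable lower bounds. Thus $K\in(-\infty,\infty]$.

Let $y$ be an arc satisfying (1.3), with arbitrary end values. Inserting $(y(t),\dot y(t))$ in (3.1) and integrating by parts, we get

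$$p(b)\cdot y(b)-p(a-)\cdot y(a)-u\cdot I^\lambda(y)\le K(\lambda,u,p).\tag{3.2}$$

Equality holds exactly when both suprema are attained at $(y(t),\dot y(t))$, almost everywhere for the respective measures.

**LEMMA 3.1.** *Assume (a$_\lambda$) and (b). If no $x\in\mathbb F$ satisfies $I^\lambda(x)<0$, then there are $u\in U$ and a costate $p$ such that*

$$K(\lambda,u,p)\le p(b)\cdot x^b-p(a-)\cdot x^a.\tag{3.3}$$

**PROOF.** *Step 1: a smooth interior point.* Let $\bar x\in\mathbb F$ be strictly feasible, and let the constant vector $\tilde r$ exceed all the values $L^\lambda(t,\bar x(t),\dot{\bar x}(t\pm))$. The points $(t,\bar x(t),w,\tilde r)$, with $w$ on the segment joining the one-sided derivatives of $\bar x$ at $t$, form a compact subset of the open graph of $E^\lambda$.

Replace $\dot{\bar x}$ by its affine interpolant on a short interval around each corner. Add the constant that restores the integral $x^b-x^a$, and integrate from $x^a$. If the intervals are short enough, we obtain $\tilde x\in C^1$ satisfying (1.2), with $\tilde e(t)=(\tilde x(t),\dot{\tilde x}(t),\tilde r)\in E^\lambda(t)$ for all $t$.

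*Step 2: separation.* In $C([a,b];\mathbb R^{2n+k})$, consider

$$\mathcal U=\{e:e(t)\in E^\lambda(t)\text{ for all }t\},$$

$$\mathcal V=\Big\{(x,\dot x,r):x\in C^1\text{ satisfies (1.2)},\ \int_a^br\,dt=0\Big\}.$$

The set $\mathcal U$ is open and convex and contains $\tilde e$. The set $\mathcal V$ is affine, and it misses $\mathcal U$ by Lemma 2.1. By the Hahn–Banach theorem there are a continuous linear functional $\Lambda$ and a number $c$ with $\Lambda=c$ on $\mathcal V$ and $\Lambda<c$ on $\mathcal U$.

Since $\Lambda(0,0,r)=0$ whenever $\int r\,dt=0$, we can write

$$\Lambda(\xi,w,r)=\int\xi\cdot d\mu+\int w\cdot d\mu'-u\cdot\int_a^br\,dt,$$

with finite vector measures $\mu,\mu'$ and $u\in\mathbb R^k$. Increasing $r$ preserves $\mathcal U$, so $u\ge0$. Moreover, $c-(b-a)u\cdot\tilde r=\Lambda(\tilde e)<c$, so $u\ne0$. Normalize so that $u\in U$.

For $\eta\in C^1$ vanishing at $a$ and $b$, we have $\Lambda(\eta,\dot\eta,0)=0$. Integration by parts shows that the measure $d\mu'-\mu([a,t])\,dt$ annihilates every continuous function of mean zero. It therefore equals $p_0\,dt$ for a constant vector $p_0$. Put $p(t)=p_0+\mu([a,t])$ and $p(a-)=p_0$. Then $d\mu=dp$ and $d\mu'=p\,dt$. Evaluating $\Lambda$ on $\mathcal V$ shows that $c$ is the right side of (3.3).

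*Step 3: localization.* Let $\omega=dt+\sigma$, and let $S$ be a Lebesgue null Borel set carrying $\sigma$. Then $\Lambda(e)=\int\ell\cdot e\,d\omega$, where $\ell=(\dot p,p,-u)$ off $S$ and $\ell=(\kappa,0,0)$ on $S$.

Any point of $E^\lambda(t_0)$ lies in $E^\lambda(t)$ for $t$ near $t_0$. Joining it to $\tilde e$ by a cutoff function shows that it is the value at $t_0$ of a member of $\mathcal U$. Hence a dense sequence $e_1,e_2,\dots$ in $\mathcal U$ has values dense in every $E^\lambda(t)$.

Fix $N$, and partition $[a,b]$ into Borel sets $S_1,\dots,S_N$ such that $\ell\cdot e_l=\max_{j\le N}\ell\cdot e_j$ on $S_l$. Approximate the vector of their indicators $\omega$-almost everywhere by continuous maps, and project these maps onto the unit simplex. This gives continuous partitions of unity $(\chi_l)$ converging almost everywhere to the indicators. Each $\sum\chi_le_l$ belongs to $\mathcal U$, so dominated convergence yields $\int\max_{l\le N}\ell\cdot e_l\,d\omega\le c$. By monotone convergence,

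$$\int\sup_{e\in E^\lambda(t)}\ell(t)\cdot e\ d\omega(t)\le c.$$

By (b), the closure of $E^\lambda(t)$ contains $(\xi,w,L^\lambda(t,\xi,w))$ for every $(\xi,w)\in\Gamma(t)$. The left side is therefore at least $K(\lambda,u,p)$. $\square$

**THEOREM 3.2.** *Let $x^*$ be an optimal solution of (P), let $\lambda^*=\varphi(x^*)$, and assume (a$_{\lambda^*}$) and (b). Then there are $u\in U$ and a costate $p$ with the following properties. For almost every $t$ and all $(\xi,w)\in\Gamma(t)$,*

$$u\cdot\big[L^{\lambda^*}(t,\xi,w)-L^{\lambda^*}(t,x^*,\dot x^*)\big]\ge\dot p(t)\cdot(\xi-x^*(t))+p(t)\cdot(w-\dot x^*(t)).\tag{3.4}$$

*For $\sigma$-almost every $t$ and all $(\xi,w)\in\Gamma(t)$,*

$$\kappa(t)\cdot(\xi-x^*(t))\le0.\tag{3.5}$$

*Finally,*

$$u\cdot I^{\lambda^*}(x^*)=0.\tag{3.6}$$

**PROOF.** By (2.1), Lemma 3.1 applies with $\lambda=\lambda^*$. Inequality (3.2) for $y=x^*$, together with (3.3), gives $u\cdot I^{\lambda^*}(x^*)\ge0$. On the other hand, $I^{\lambda^*}(x^*)\le0$ because $\varphi(x^*)=\lambda^*$. Hence (3.6) holds and (3.2) is an equality, which is the content of (3.4) and (3.5). $\square$

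The converse needs none of the hypotheses of Section 2.

**THEOREM 3.3.** *Let $x^*\in\mathbb F$ and $\lambda^*=\varphi(x^*)$. If $u\in U$ and a costate $p$ satisfy (3.4)–(3.6), then $x^*$ is optimal for (P).*

**PROOF.** The three conditions give equality in (3.3) for $\lambda=\lambda^*$. For $x\in\mathbb F$, inequality (3.2) then yields $u\cdot I^{\lambda^*}(x)\ge0$. By (2.1), $\varphi(x)\ge\lambda^*$. $\square$

**4. Duality model I.** Lemma 3.1 suggests the dual problem

(DI) Maximize $\lambda$ over $\lambda\in\mathbb R$, $u\in U$, and costates $p$, subject to (3.3).

**THEOREM 4.1** (weak duality). *If $x\in\mathbb F$ and $(\lambda,u,p)$ is feasible for (DI), then $\varphi(x)\ge\lambda$.*

**PROOF.** By (3.2) and (3.3), $u\cdot I^\lambda(x)\ge0$. Apply (2.1). $\square$

**THEOREM 4.2** (strong duality). *Suppose that $\lambda^*=\inf_{\mathbb F}\varphi$ is finite, and assume (a$_{\lambda^*}$) and (b). Then (DI) has an optimal solution with value $\lambda^*$.*

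**PROOF.** By (2.1) and Lemma 3.1, some triple $(\lambda^*,u,p)$ is feasible. It is optimal by Theorem 4.1. $\square$

We next show that (a$_\lambda$) is the exact amount of convexity that this model requires, in the following sense.

**THEOREM 4.3** (necessity of the hypothesis). *Fix $\lambda$, and let the $H_j(t,\cdot,\cdot)$ be convex. Suppose that, on the set $\{H\le0\}$, either $w$ is bounded, or $L_i^\lambda(t,\xi,w)\ge\Theta(|w|)$ for all $i$, where $\Theta$ is continuous and $\Theta(s)/s\to\infty$ as $s\to\infty$. Then the following are equivalent.*

(i) *Hypothesis (a$_\lambda$) holds.*

(ii) *For every $c\in\mathbb R^k$, every nondegenerate closed subinterval of $[a,b]$, and all end values for which Slater's condition holds there, one of the following occurs: some feasible piecewise smooth arc satisfies $\int(L^\lambda-c)\,dt<0$, or the inequality (3.3) for these data, with integrand $L^\lambda-c$, has a solution $(u,p)$.*

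**PROOF.** Subtracting $c$ translates $E^\lambda(t)$. Thus (i) implies (ii) by Lemma 3.1.

Assume (ii), write $L=L^\lambda$, and fix $t_0$. Call $(\xi,w,r)$ *pure* if $(\xi,w)\in\Gamma^\circ(t_0)$ and $r>L(t_0,\xi,w)$. Every point of $E^\lambda(t_0)$ is a convex combination of pure points with the same $\xi$, and the sections of $E^\lambda(t_0)$ over fixed $\xi$ are convex. By taking product weights, it therefore suffices to prove that

$$(\xi_\theta,w_\theta,r_\theta)=(1-\theta)(\xi_0,w_0,r_0)+\theta(\xi_1,w_1,r_1)\in E^\lambda(t_0)$$

for two pure points and $0<\theta<1$. Choose $c$ with

$$(1-\theta)L(t_0,\xi_0,w_0)+\theta L(t_0,\xi_1,w_1)<c<r_\theta.\tag{4.1}$$

Let $T_h\subset[a,b]$ be an interval of length $h$ with endpoint $t_0$, and put $y_s(t)=\xi_s+(t-t_0)w_s$ for $s=0,\theta,1$. For small $h$, all three arcs satisfy $H<0$ on $T_h$. We apply (ii) with the end values of $y_\theta$.

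If the second alternative held, then averaging (3.2) over $y_0$ and $y_1$ would give

$$\int_{T_h}u\cdot\big[(1-\theta)L(t,y_0,w_0)+\theta L(t,y_1,w_1)-c\big]\,dt\ge0.$$

For small $h$ this contradicts (4.1), whatever $u\in U$ is. So there is a feasible arc $y^h$ with the end values of $y_\theta$ and $\int_{T_h}(L-c)\,dt<0$.

Let $\mu_h$ be the image of normalized Lebesgue measure on $T_h$ under $t\mapsto(t,y^h(t),\dot y^h(t))$. Then $\int w\,d\mu_h=w_\theta$ and $\int L\,d\mu_h<c$. Under either growth assumption, $w$ is uniformly integrable with respect to the $\mu_h$. In particular, $y^h$ stays within $O(h)$ of $\xi_\theta$.

Along a sequence $h\to0$, the $\mu_h$ thus converge weakly to a probability measure $\mu$ carried by the triples $(t_0,\xi_\theta,w)$ with $H\le0$, and $\int w\,d\mu=w_\theta$. The $L_i$ are continuous and bounded below on a closed set carrying all the $\mu_h$, so $\int L\,d\mu\le c$.

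The mean of an integrable function with values in $\mathbb R^{n+k}$ lies in the convex hull of its values. Hence there are finitely many weights $\pi_l$ and pairs $(\xi_\theta,w^l)\in\Gamma(t_0)$ with

$$\sum\pi_lw^l=w_\theta,\qquad \sum\pi_lL(t_0,\xi_\theta,w^l)\le c<r_\theta.$$

Replace $w^l$ by $(1-\delta)w^l+\delta w_\theta$. Since $H$ is convex and $(\xi_\theta,w_\theta)\in\Gamma^\circ(t_0)$, this gives (2.2) for small $\delta>0$. $\square$

**5. Duality model II.** Two obstacles appear when convexity is dropped entirely.

First, constant weights may fail. On $[0,2]$, take zero end values, $H=w^2-1$, $F_{1,2}=\pm\xi-\xi^2$, and $G_i=1/2$. Then $\varphi(x)=|\int x|-\int x^2$. Among the 1-Lipschitz functions with these end values, only the two tents $\pm(1-|t-1|)$ give $\int x^2$ its maximum $2/3$, and they have $\int x=\pm1$. By compactness, $\inf\varphi>-2/3$. Yet for every $u\in U$, one of the tents has $\int u\cdot F\le-2/3$.

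Second, ordinary Hamilton–Jacobi subsolutions may fail. On $[0,1]$, take zero end values, $H=\xi^2$, $F=(1-w^2)^2$, and $G=1$. The optimal value is $1$. A $C^1$ function with $\phi_t+w\phi_\xi\le F$ on $\{H\le0\}$ satisfies $\phi_t(t,0)\le0$, as one sees by taking $w=\pm1$. It certifies no positive lower bound.

We overcome both obstacles by letting the multiplier depend on the velocity $w$, the accumulated cost $z\in\mathbb R^k$, and the accumulated variation $s$ of the velocity. Write $q=(t,\xi,w,z,s)\in Q=\mathbb R^{2n+k+2}$, and call $q$ *admissible* if $t\in[a,b]$ and $(\xi,w)\in\Gamma(t)$. The dual problem is

(DII) Maximize $\lambda$ over $\lambda\in\mathbb R$ and nonnegative $\Phi\in C^\infty(Q)$, subject to

$$\partial_t\Phi+w\cdot\nabla_\xi\Phi+L^\lambda(t,\xi,w)\cdot\nabla_z\Phi\le0\quad\text{at all admissible }q,\tag{5.1}$$

$$\nabla_z\Phi\le0,\qquad \partial_s\Phi+|\nabla_w\Phi|\le0\quad\text{on }Q,\tag{5.2}$$

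$$\Phi(a,x^a,0,0,0)=0,\qquad \Phi(b,x^b,0,z,s)>0\quad\text{for all }z<0,\ s\ge0.\tag{5.3}$$

These conditions are pointwise and do not refer to feasible arcs. Let $\mathbb F_{BV}$ be the set of feasible arcs whose derivative has bounded variation.

**LEMMA 5.1.** *For any $\lambda$, a nonnegative $\Phi\in C^\infty(Q)$ satisfying (5.1)–(5.3) exists if and only if no $x\in\mathbb F_{BV}$ satisfies $I^\lambda(x)<0$.*

**PROOF.** Put $q^0=(a,x^a,0,0,0)$ and

$$d(q)=(1,w,0,L^\lambda(t,\xi,w),0),\qquad C=\{(0,0,e,\zeta,\rho):\zeta\ge0,\ |e|\le\rho\}.$$

Condition (5.1) says that $\nabla\Phi\cdot d\le0$ at admissible points. Condition (5.2) says that $\Phi(q'')\le\Phi(q')$ whenever $q''-q'\in C$.

*Step 1: the multiplier excludes such arcs.* Suppose that $\Phi$ exists, and let $x\in\mathbb F_{BV}$. Put

$$z(t)=\int_a^tL^\lambda(\tau,x,\dot x)\,d\tau,\qquad s(t)=|\dot x(a)|+\operatorname{Var}_{[a,t]}\dot x,$$

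and $q(t)=(t,x(t),\dot x(t),z(t),s(t))$. Given a partition $(t_l)$ of $[a,b]$, let

$$\tilde q(t)=(t,x(t),\dot x(t_l),z(t),s(t_l)),\qquad t_l\le t<t_{l+1}.$$

On each cell, $\tilde q$ is Lipschitz with derivative $d(q(t))$ almost everywhere, and $q(t_{l+1})-\tilde q(t_{l+1}-)\in C$. Therefore

$$\Phi(q(b))-\Phi(q(a))\le\int_a^b\nabla\Phi(\tilde q(t))\cdot d(q(t))\,dt.$$

As the mesh tends to zero, $\tilde q\to q$ boundedly outside a countable set. By (5.1), $\Phi(q(b))\le\Phi(q(a))$. Two further applications of (5.2) give

$$\Phi\big(b,x^b,0,I^\lambda(x),s(b)+|\dot x(b)|\big)\le\Phi(q(b))\le\Phi(q(a))\le\Phi(q^0)=0.$$

By (5.3), $I^\lambda(x)<0$ is impossible.

*Step 2: approximate paths.* Conversely, suppose that no $x\in\mathbb F_{BV}$ has $I^\lambda(x)<0$. An *$\varepsilon$-chain* is a finite polygonal path in $Q$ each of whose edges $[q',q'']$ is of one of two kinds:

- a *switch*, meaning that $q''-q'\in C$;
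- a *step*, meaning that $q''-q'=h\,d(\hat q)$ with $h>0$, where the *center* $\hat q$ is admissible and the edge lies in the open ball $B(\hat q,\varepsilon)$.

Fix an integer $N\ge1$ and let $q^N=(b,x^b,0,-\mathbf 1/N,N)$. We claim that, for some $\varepsilon>0$, no $\varepsilon$-chain leads from $B(q^0,\varepsilon)$ to $B(q^N,\varepsilon)$.

Suppose that such chains exist along a sequence $\varepsilon\to0$. Switches leave $t$ and $\xi$ unchanged, so the steps lie over consecutive time intervals, whose union has ends within $\varepsilon$ of $a$ and $b$. Take these intervals half open. Let $\xi_\varepsilon(t)$ and $w_\varepsilon(t)$ be the coordinates of the step over $t$, and let $\hat q_\varepsilon(t)$ be its center.

Steps leave $w$ and $s$ unchanged, and switches satisfy $|\Delta w|\le\Delta s$. Hence both the supremum norm and the variation of $w_\varepsilon$ are at most $N+3\varepsilon$. By Helly's theorem, a subsequence converges pointwise on $(a,b)$ to a function $w$ of bounded variation.

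The function $\xi_\varepsilon$ is continuous and polygonal, with $|\dot\xi_\varepsilon-w_\varepsilon|<\varepsilon$. It follows that $\xi_\varepsilon(t)\to x(t)=x^a+\int_a^tw$ and that $x(b)=x^b$. The first three components of $\hat q_\varepsilon(t)$ converge boundedly to $(t,x(t),w(t))$. Thus $x\in\mathbb F_{BV}$.

Switches do not decrease $z$, so the integral of $L^\lambda$ along the centers is at most $(2\varepsilon-1/N)\mathbf 1$. Dominated convergence gives $I^\lambda(x)\le-\mathbf 1/N$. This contradiction proves the claim.

*Step 3: smoothing.* With this $\varepsilon$, let $O$ be the set of initial points of $\varepsilon$-chains ending in $B(q^N,\varepsilon)$. It is open, since a small translate of a chain is a chain with the same centers. It contains $B(q^N,\varepsilon)$ and misses $B(q^0,\varepsilon)$. Its indicator satisfies $1_O(q'')\le1_O(q')$ for every switch or step $[q',q'']$.

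Let $\Phi_N$ be the convolution of $1_O$ with a smooth probability density supported in $B(0,\varepsilon/2)$. All its derivatives are bounded, $\Phi_N(q^0)=0$, $\Phi_N(q^N)=1$, and (5.2) holds.

Let $q$ be admissible, $|y|<\varepsilon/2$, and $0<h|d(q)|<\varepsilon/2$. The segment from $q-y$ to $q-y+h\,d(q)$ is then a step with center $q$. Hence $\Phi_N(q+h\,d(q))\le\Phi_N(q)$, and $\Phi_N$ satisfies (5.1).

The series

$$\Phi=\sum_{N\ge1}\frac{2^{-N}\,\Phi_N}{\|\Phi_N\|_{C^N}}$$

converges uniformly with all its derivatives. Its sum satisfies (5.1), (5.2), and $\Phi(q^0)=0$. If $z<0$ and $s\ge0$, then $q^N-(b,x^b,0,z,s)\in C$ for large $N$. Thus $\Phi(b,x^b,0,z,s)\ge\Phi(q^N)>0$. $\square$

Let (P$_{BV}$) be the problem of minimizing $\varphi$ over $\mathbb F_{BV}$. For this problem, the standing assumptions of nonemptiness and positive denominators refer to $\mathbb F_{BV}$.

**THEOREM 5.2** (weak and strong duality). *Consider either (P$_{BV}$), or (P) under hypothesis (c). Let $\lambda^*$ be the infimum of that problem.*

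(i) *Every feasible pair $(\lambda,\Phi)$ of (DII) has $\lambda\le\lambda^*$.*

(ii) *If $\lambda^*$ is finite, then (DII) has an optimal solution with value $\lambda^*$.*

(iii) *A feasible solution $x^*$ is optimal if and only if some nonnegative $\Phi\in C^\infty(Q)$ satisfies (5.1)–(5.3) with $\lambda=\varphi(x^*)$.*

**PROOF.** For (P$_{BV}$), relation (2.1) and Lemma 5.1 show that a multiplier $\Phi$ exists at level $\lambda$ exactly when $\lambda\le\lambda^*$. All three assertions follow.

Feasible polygonal arcs belong to both $\mathbb F$ and $\mathbb F_{BV}$. Under (c), Lemma 2.2 therefore shows that $I^\lambda<0$ is solvable in one of these sets exactly when it is solvable in the other. So the same argument applies to (P). $\square$

In particular, the theorem covers (P) with arbitrary continuous $F_i$ and $G_i$, with positive denominators, whenever the constraints are convex and satisfy Slater's condition. The function $\Phi$ is a global certificate and does not supply an Euler–Lagrange equation: by Step 1 it vanishes, with its gradient, along the lift of every arc in $\mathbb F_{BV}$.

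**6. Problems without a constraint qualification.** One might hope to remove (c) for piecewise smooth arcs too, perhaps by using other multipliers. We show that this is impossible for a wide class of rules.

Recall that a subset of a Polish space is *analytic* if it is the projection of a Borel set. We use the classical fact that the well-ordered subsets of $\mathbb Q$ form a nonanalytic subset of $2^{\mathbb Q}$. Indeed, the well-orderings of $\mathbb N$ form a complete coanalytic set [10, Theorem 27.12], and the usual inductive embedding of a countable linear order in $\mathbb Q$ is a Borel operation.

For $S,R\in C^\infty[0,1]$, consider

$$\text{Minimize }\int_0^1(1-x)\,dt\tag{6.1}$$

over $x\in\mathrm{PWS}^1[0,1]$, subject to

$$x(0)=x(1)=0,\qquad 0\le x\le1,\qquad S(t)\dot x\le R(t)x.\tag{6.2}$$

All assumptions of [18] hold except Slater's condition. The arc $x=0$ is optimal exactly when it is the only feasible one.

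**THEOREM 6.1.** *There is $S\in C^\infty[0,1]$ such that*

$$\mathcal O=\{R\in C^\infty[0,1]:x=0\text{ is optimal for (6.1), (6.2)}\}$$

*is not analytic. Consequently, there are no standard Borel space $Y$ of multipliers and Borel set $\mathcal C\subset C^\infty[0,1]\times Y$ such that $R\in\mathcal O$ if and only if $(R,y)\in\mathcal C$ for some $y\in Y$.*

**PROOF.** Let $\mathcal G$ be the family of open intervals removed from $[0,1]$ in the construction of the middle-thirds Cantor set. Ordered from left to right, it is isomorphic to $\mathbb Q$. On $J=(t_J,t_J+\ell_J)\in\mathcal G$, use the coordinate $\tau=(t-t_J)/\ell_J$. Put

$$\psi(\tau)=\tau(2+\sin\log\tau),\qquad \vartheta(\tau)=e^{-1/(\tau(1-\tau))}.$$

Then $0<\psi'<4$, and $\psi$ maps $(0,1)$ onto $(0,2)$.

Let $S=e^{-1/\ell_J}\vartheta(\tau)$ on each $J$, and $S=0$ on the Cantor set. For $A\subset\mathcal G$, let $R_A=S\psi'(\tau)/(\ell_J\psi(\tau))$ on each $J\in A$, and $R_A=0$ elsewhere.

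The pieces of $S$ and $R_A$ extend by zero to smooth functions. Their $r$th derivatives are $O(e^{-1/\ell_J}\ell_J^{-r-1})$, which is summable over $J$. Hence $S$ is smooth, and $A\mapsto R_A$ is continuous from $2^{\mathcal G}$ to $C^\infty[0,1]$. Continuous preimages of analytic sets are analytic, so it suffices to prove that $R_A\in\mathcal O$ exactly when $A$ is well ordered.

The last constraint in (6.2) says that $x/\psi(\tau)$ is nonincreasing on each $J\in A$, and that $\dot x\le0$ on each $J\notin A$. It is void on the Cantor set.

*Suppose that $A$ is well ordered.* Let $x$ be feasible, and let $[0,t_0]$ be the largest initial interval on which $x=0$. Assume that $t_0<1$.

If $t_0\in[t_J,t_J+\ell_J)$ for some $J\in A$, then $x(t_J)=0$. The monotone function $x/\psi$ has a limit in $[0,\infty]$ as $\tau\downarrow0$. The quotient

$$x/\tau=(x/\psi)(2+\sin\log\tau)$$

has a finite limit, because $x$ has a right derivative at $t_J$. The first limit must therefore be $0$. So $x=0$ on $J$, contrary to the choice of $t_0$.

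Otherwise, every member of $A$ lies to the left of $t_0$ or begins strictly to its right. Let $t_1>t_0$ be the left end of the first member of the latter kind, or $t_1=1$ if there is none. The Cantor set is null, so $\dot x\le0$ almost everywhere on $(t_0,t_1)$. Hence $x=0$ there, again a contradiction. Thus $x=0$ on $[0,1]$.

*Suppose that $A$ is not well ordered.* Choose $J_1>J_2>\cdots$ in $A$, with lengths $\ell_j$, and numbers $\varepsilon_1>\varepsilon_2>\cdots>0$ with $\varepsilon_j\le\ell_j/j$.

Define $\chi_j$ on $[0,2]$ by $\chi_j(0)=0$, with $\chi_j'$ the piecewise linear function that takes the values $0,1,1,0$ at $0,\varepsilon_{j+1},1,2$. Direct computation gives

$$\chi_j(2)\ge1,\qquad r\chi_j'(r)-\chi_j(r)\le\varepsilon_{j+1}/2\quad(0\le r\le2).$$

On $J_j$, set

$$x=\varepsilon_{j+1}+c_j\chi_j(\psi(\tau)),\qquad c_j=\frac{\varepsilon_j-\varepsilon_{j+1}}{\chi_j(2)}\le\varepsilon_j<1.$$

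The differential constraint on $J_j$ reduces to $c_j[\psi\chi_j'(\psi)-\chi_j(\psi)]\le\varepsilon_{j+1}$, which holds. On this interval, $x$ rises from $\varepsilon_{j+1}$ to $\varepsilon_j$, we have $0\le\dot x\le4/j$, and $\dot x$ tends to $0$ at both ends.

Keep $x$ constant between consecutive intervals $J_j$, and put $x=0$ up to their limit point. Since $\varepsilon_j\to0$ and $4/j\to0$, this defines a $C^1$ function up to the right end of $J_1$. From there, let $x$ decrease linearly to $x(1)=0$.

Outside the $J_j$, we have $S\dot x\le0\le R_Ax$. So $x$ is a nonzero feasible piecewise smooth arc, and $R_A\notin\mathcal O$. $\square$

The space $Y$ may consist of smooth functions, integrable functions, finite measures, or sequences of these. For example, (5.1)–(5.3) with $\lambda=1$ define a Borel relation between $R$ and $\Phi$. Hence (c) cannot be deleted from Theorem 5.2 for (P). Theorem 6.1 does not exclude conditions that themselves quantify over all feasible arcs, such as [18, (3.14) and (3.15)].

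**7. Problems containing arbitrary norms.** We finally specialize Theorem 3.2 to the data (1.4), which include square roots of positive semidefinite quadratic forms. The result is a corrected form of [18, Theorem 3.2] under weaker assumptions. For fully convex data, multipliers of this kind are familiar from [5, 8, 14]. We write $\nabla_2$ and $\nabla_3$ for the gradients in the state and the velocity.

**THEOREM 7.1.** *Let the data have the form (1.4), with the $h_j(t,\cdot,\cdot)$ convex, and assume Slater's condition. Let $x^*$ be optimal with value $\lambda^*\ge0$, and assume (a$_{\lambda^*}$). Then the multipliers $u,p$ of Theorem 3.2 satisfy, along $x^*$,*

$$\begin{aligned}dp={}&\sum_iu_i\big\{\nabla_2f_i+A_i^T\alpha^i-\lambda^*[\nabla_2g_i-B_i^T\beta^i]\big\}\,dt+\sum_j[\nabla_2h_j+C_j^T\gamma^j]\,d\nu_j,\\ p\,dt={}&\sum_iu_i[\nabla_3f_i-\lambda^*\nabla_3g_i]\,dt+\sum_j\nabla_3h_j\,d\nu_j.\end{aligned}\tag{7.1}$$

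*Here $\nu_j$ is a finite nonnegative measure carried by the set where $H_j(t,x^*,\dot x^*)=0$. The functions $\alpha^i,\beta^i,\gamma^j$ are Borel, take values in the unit balls of the respective dual norms, and satisfy*

$$\alpha^i\cdot A_ix^*=\|A_ix^*\|,\qquad \beta^i\cdot B_ix^*=\|B_ix^*\|,\qquad \gamma^j\cdot C_jx^*=\|C_jx^*\|.\tag{7.2}$$

**PROOF.** Let $\bar x$ be strictly feasible, with $H_j\le-\delta<0$ along it. Put $\zeta^*=(x^*,\dot x^*)$ and $\bar\zeta=(\bar x,\dot{\bar x})$.

By (3.4), for almost every $t$ the point $\zeta^*(t)$ minimizes a $C^1$ function plus a convex function over the convex set $\Gamma(t)$. It remains a minimizer when the $C^1$ part is replaced by its linearization. The finite-dimensional Kuhn–Tucker theorem, with Slater point $\bar\zeta(t)$, gives (7.1) pointwise, with $\dot p$ in place of $dp/dt$ and numbers $v_j(t)\ge0$ in place of $d\nu_j/dt$. These numbers vanish for inactive constraints. The dual norm bounds and (7.2) describe the subgradients of the norms.

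In the same way, (3.5) gives, for $\sigma$-almost every $t$,

$$(\kappa,0)=\sum_jv_j(t)\,n_j(t),\qquad n_j=(\nabla_2h_j+C_j^T\gamma^j,\ \nabla_3h_j).$$

For an active constraint, $n_j\cdot(\zeta^*-\bar\zeta)\ge\delta$. Taking scalar products with $\zeta^*-\bar\zeta$ bounds $\sum v_j$ by a constant times $1+|\dot p|$ in the first case, and by a constant in the second.

Use the second representation on a Lebesgue null Borel set carrying $\sigma$, and the first elsewhere. On the remaining exceptional set, put $v=0$ and impose only the norm conditions. The possible tuples $(v,\alpha,\beta,\gamma)$ form a Borel set with nonempty compact sections over $t$. Such a set has a Borel selection [10, Theorem 18.18]. The measures $d\nu_j=v_j\,(dt+d\sigma)$ then have the required properties. $\square$

When the $\nu_j$ have densities, eliminating $p$ from (7.1) gives equation (3.3) of [18]. The following examples satisfy all the assumptions of that paper. They show that the measures need not have densities and that the norm multipliers need not be piecewise smooth.

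**EXAMPLE 7.2.** On $[-1,1]$, take $n=k=m=1$, zero matrices and end values, and

$$f=\dot x^2,\qquad g=\tfrac12,\qquad h=1-x+t\dot x.$$

Along $2(1-|t|)$ we have $h=-1$, so Slater's condition holds. Every feasible arc has $x(0)\ge1$, and hence $\int\dot x^2\ge2$. The feasible arc $x^*=1-|t|$ is therefore optimal.

Equation (3.3) of [18] requires $2\dot x^*+tv(t)$ to be a primitive of $-v$. If $v$ were integrable, $tv(t)$ would have essential one-sided limits at $0$ that differ by $4$. One of them would be nonzero, which contradicts integrability. Theorem 7.1 holds with $p=2\dot x^*$ and with $\nu$ equal to four times the unit mass at $0$.

**EXAMPLE 7.3.** Choose $\eta\in C^1[0,1]$ with $|\eta'|\le1$ and $\eta'$ nowhere differentiable. Take zero end values, $G=1$, $H=-1$, and

$$F=\tfrac12(\dot x-\eta(t))^2+|x|.$$

Integration by parts gives

$$\varphi(x)-\varphi(0)=\int_0^1\big(\tfrac12\dot x^2+\eta'x+|x|\big)\,dt\ge0,$$

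so $x^*=0$ is optimal. The Euler–Lagrange equation forces $\alpha=-\eta'$ almost everywhere, and no piecewise smooth function satisfies this.
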